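# BracketSketch: Per-item Tail Quantiles for Randomly Ordered Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a stream of $N$ item–value pairs, we want to report the $w$-quantile of any frequent item using $O(M)$ words. The error bound of SketchPolymer, like the best bounds we know from other methods, gives rank error of order $N/M$ or more. We propose BracketSketch, which does better when the values of the queried item arrive in random order. The item sequence and the values of all other items may be arbitrary.

If $w$ is chosen in advance, the expected rank error is $O(1+\sqrt{(1-w)N/M})$ for any such item with at least $9N/M$ occurrences. If only an interval $[\alpha,\beta]$ containing $1-w$ is chosen in advance, it is
$$O\big(1+\sqrt{\beta N/M}+(\beta-\alpha)N/M\big).$$
When $\alpha\le 1/2$ and both $M$ and $\beta N/M$ exceed a constant, this is optimal among comparison-based sketches. If also $\beta N/M\ge N^{\Omega(1)}$, it is optimal among all sketches with $O(\log N)$-bit words.

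**Keywords:** Per-item quantiles, Tail latency, Random order, Space lower bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

A tail quantile of a whole stream says little about any one user or flow. Per-item monitoring addresses this, and it comes in two forms.

**Case 1: Service targets.** An operator promises each customer a bound on its 0.99-quantile latency. The level is known in advance, but the frequent customers are not.

**Case 2: Diagnosis.** After an incident, the operator asks about tail levels that were not announced.

Guo et al. [1] designed SketchPolymer for per-item tail queries. Their main result, Theorem 3, bounds the probability of quantile error $\varepsilon$ by $O(\varepsilon^{-d})$, where $d$ is a number of hash functions. It assumes that the item's frequency $f$ is far above a filtering threshold and that its largest value bin is recovered exactly. The two theorems behind it treat the order of the item's values as random. With $M$ counters, the explicit bound [1, Appendix A.3] is nontrivial only when the rank error $\varepsilon f$ exceeds $N/M$ times the number of bins scanned.

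We know of no later per-item guarantee that goes below order $N/M$ on arbitrary item sequences. We show that for randomly ordered values one can do much better. In Case 1, the right order is $\sqrt{(1-w)N/M}$.

### 1.2 Our Proposed Solution

BracketSketch keeps $O(1)$ words for each of $M$ candidate items, together with one quantile summary shared by all items.

**Key Technique I: Measure and Walk.** Three rounds of counting and correction locate a quantile to within sampling accuracy in $O(1)$ words. Each candidate uses this procedure to place a narrow *bracket* around the levels of interest.

**Key Technique II: Bracketing with Quotas.** Values outside the bracket are only counted. Values inside it enter the shared summary, up to a quota. The shared summary therefore receives a short stream, whatever the other items do. A bracket may miss its target, but the resulting losses are bounded by two geometric series, so no logarithmic factor appears.

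### 1.3 Key Contributions

Our error bounds assume that the queried item's values are in random order.

- For a preset level and frequency at least $9N/M$, we reduce the rank error from order $N/M$ to $O(1+\sqrt{(1-w)N/M})$. The failure probability decays faster than every polynomial in the allowed error (Theorem 3).
- For a level chosen at query time, we obtain expected rank error $O\big(1+(1-w)\log^2\frac{2}{1-w}\cdot N/M\big)$, with no frequency condition (Corollary 1).
- We prove that Theorem 3 is tight in the ranges stated in the abstract (Corollary 2). We also show that its assumption on order cannot be dropped (Theorem 6).

The results are theoretical. We do not optimize constants or report experiments.

## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

We negate all values and put $p=1-w$. The $w$-quantile then has rank about $pf$ from the bottom.

**Table 1: Main notation.**

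| Notation | Meaning |
|---|---|
| $N$, $M$ | Stream length, memory parameter |
| $e$, $f$ | Queried item, its frequency |
| $[\alpha,\beta]\subseteq[0,1]$ | Preset band containing $p$, with $\beta>0$ |
| $\gamma$ | Band width $\beta-\alpha$ |
| $\Delta$ | $1+\sqrt{\beta N/M}+\gamma N/M$ |
| $c$, $C$ | Positive absolute constants, which may change between uses |

**Definition 1. Shuffled Item.** Fix the item sequence and the multiset of values of $e$. The item $e$ is *shuffled* if a uniformly random permutation assigns these values to its occurrences.

This includes i.i.d. values from any unknown distribution. The stream is always independent of the sketch's random bits.

**Definition 2. Rank Error.** The error $\mathrm{err}$ of an answer $y$ to the query $(e,p)$ is the distance from $pf$ to the interval $[\#\{v<y\},\#\{v\le y\}]$, where $v$ ranges over the values of $e$.

Up to rounding of ranks, the error $|\hat w-w|$ of [1] is $\mathrm{err}/f$. We allow the answers $\pm\infty$. Replacing them by the extreme values of the stream never increases the error.

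A word holds an identifier, a value, or $O(\log N)$ bits. A *comparison-based* sketch accesses values only by comparing them, and answers with a stored value or $\pm\infty$.

Our sketch breaks ties by independent random tags, which we treat as distinct. If values repeat, $b$-bit tags add at most $N^22^{-b}$ to the stated failure probabilities. Thus $b=O(\log N)$ preserves all bounds on expected error.

### 2.2 Related Work

#### 2.2.1 Per-item Quantile Estimation

SQUAD [2] works in arbitrary order. For items of frequency at least $\theta N$, it achieves quantile error $\varepsilon$ with constant probability in $O(\theta^{-1}\varepsilon^{-1.5}\log\varepsilon^{-1})$ space. M4 [3] combines single-item summaries through hashing. Frugal streaming [4] tracks one quantile per group in one or two words.

The closest work on preset levels is MagnifierSketch [5]. It assumes i.i.d. values and favors values near the target. Its analysis allots $O(\varepsilon^{-1}\sqrt{\log(1/\delta)})$ words to each tracked item for failure probability $\delta$.

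#### 2.2.2 Single-stream Quantile Estimation

Optimal summaries are known for additive error [6, 7], and nearly optimal ones for relative error [8, 9]. We use the KLL summary.

**Fact 1** ([6], Theorem 2 and its proof). *For each $M$ there is a randomized comparison-based summary of $O(M)$ words that keeps a positively weighted subset of its input. After any number $L$ of insertions, for each fixed $y$ and each $\delta\le1/2$, the stored weight at or below $y$ is within $O((L/M)\sqrt{\log(1/\delta)})$ of the true count with probability at least $1-\delta$.*

For one randomly ordered stream, Munro and Paterson [10] find the exact median in $O(\sqrt N)$ words. Guha and McGregor [11] approximate rank $k$ within $O(\sqrt k\log^2N)$ in $O(1)$ words. McGregor and Valiant [12] achieve error $N^{1/3+o(1)}$ for the median in $O(1)$ words. Qiao and Zhang [13] achieve expected error $O(\sqrt k)$ in $O(\log k)$ words.

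Our locating subroutine belongs to this line of work and resembles stochastic approximation [14]. Bracketing a quantile and counting the values outside goes back to [10, 15].

#### 2.2.3 Frequency Estimation and Counting

Our filter is the Misra–Gries table [16]. Attaching quantile state to a counter table follows [2], and ignoring an item's early values follows [1]. Our lower bound for unrestricted sketches uses the following theorem of Braverman, Garg and Woodruff, together with their direct-sum method.

**Fact 2** ([17]; see also [18]). *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $S_0,\dots,S_n$ be the states of a one-pass algorithm, with a clock and private randomness, that reads independent uniform signs $\chi_1,\dots,\chi_n$. If $\mathbb E\big[\mathbb E[\sum_t\chi_t\mid S_n]^2\big]>\epsilon n$, then*
$$\sum_{1\le t\le u\le n}I(S_u;\chi_t\mid S_{t-1})\ge\delta n\log n .$$

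## 3 BRACKETSKETCH ALGORITHM

### 3.1 Baseline Solution

Insert every pair $(e,v)$ into one KLL summary in lexicographic order. The frequency of $e$ and the rank of a value within $e$ are both differences of two global ranks. This gives expected rank error $O(N/M)$ in any order, and we regard it as folklore. Its error is proportional to the number of insertions, so our aim is to insert fewer values.

### 3.2 Idea of Measure and Walk

Hold a value $Y$, read $h$ fresh values, and move to the smallest one above $Y$. This advances the quantile of $Y$ by about $1/(h+1)$, whatever the distribution. Algorithm 1 measures the distance to a target level $q$ and then covers it with such steps. It reads at most $n$ values and uses $O(1)$ words.

**Algorithm 1: Locate$(q,n)$**

```
if q = 0, return −∞;  if q = 1, return +∞
s ← ⌊n/6⌋;  Y ← −∞
repeat 3 times, each time on 2s new values:
    R ← number of the first s values that are ≤ Y
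    D ← |R − qs|
    if D ≥ 1:
        u ← ⌊√D⌋;  h ← ⌈us/D⌉ − 1          (so uh ≤ s)
        repeat u times, each time on h new values among the other s:
            if R < qs:  Y ← the smallest of them above Y  (+∞ if none)
            else:       Y ← the largest of them below Y   (−∞ if none)
return Y
```

### 3.3 The BracketSketch Algorithm

For a stream position $t$, define a threshold and a margin:
$$G(t)=\max\{t/M,\,1/\beta\},\qquad \mu(t)=\sqrt{\beta/G(t)}\le\beta .$$

**Filter Stage.** A table holds at most $M$ items with counters. An arrival of a resident item increments its counter. A nonresident item takes a free slot with counter 1 if there is one. Otherwise the arrival is discarded, all counters are decremented, and items with counter 0 are evicted.

A *run* consists of an item's occurrences during one stay in the table. Its identifier $\rho$ is its admission time. For $i\ge0$, *epoch* $i$ of a run consists of its occurrences numbered $2^i,\dots,2^{i+1}-1$.

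**Bracket Stage.** Each resident run stores its length, two counters $\mathrm{low}$ and $\mathrm{total}$ that start at 0, and a count of values forwarded in the current epoch. It also stores the current and previous brackets, and two instances of Locate. An epoch is *inactive* unless Algorithm 2 declares it active.

**Shared Stage.** One KLL summary with parameter $M$ holds pairs $(\rho,v)$ in lexicographic order. Nothing is deleted from it when a run ends.

**Algorithm 2: Insertion of $(e,v)$ at time $t$**

1. Update Filter Stage, and stop if the arrival is discarded. Otherwise, suppose it lies in epoch $i$ of run $\rho$.
2. If it is the first occurrence of epoch $i$ and $2^i\ge G(t)$, declare epoch $i+1$ active and prepare it as follows. Set
$$\mu_{i+1}=\mu(t),\quad \alpha_{i+1}=\max\{0,\alpha-\mu_{i+1}\},\quad \beta_{i+1}=\min\{1,\beta+\mu_{i+1}\}.$$
Start Locate$(\alpha_{i+1},2^i)$ and Locate$(\beta_{i+1},2^i)$. Their sorted outputs will be the bracket $a_{i+1}\le b_{i+1}$.
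3. Pass $v$ to the run's running instances of Locate.
4. If epoch $i$ is active:
   - Increment $\mathrm{total}$.
   - If $v\le a_i$, increment $\mathrm{low}$.
   - If $a_i<v\le b_i$, forward $(\rho,v)$ to Shared Stage, unless this epoch has already forwarded $Q_i=\lceil2^i(\gamma+3\mu_i)\rceil$ values.

**Algorithm 3: Query $(e,p)$ at time $N$**

1. If $e$ has no current run of length at least $8G(N)$, return $-\infty$.
2. Let $\rho$ be its run, and let its last occurrence lie in epoch $m+1$.
3. Let $\hat H(y)$ be $\mathrm{low}$ plus the weight of the stored pairs $(\rho,v)$ with $v\le y$.
4. Let $z$ be the least $y\ge-\infty$ with $\hat H(y)\ge p\cdot\mathrm{total}$, or $+\infty$ if there is none.
5. Return $\max\{a_m,\min\{z,b_m\}\}$.

**A running example.** Let $\alpha=\beta=0.01$ and $M=10^4$. Suppose a run begins epoch 11 at time $2\cdot10^7$, when $G=2000\le2^{11}$. It then locates the levels $0.01\pm0.0022$. Of the 4096 values in epoch 12, at most 28 reach Shared Stage.

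## 4 MATHEMATICAL ANALYSIS

We analyze the components first and then the whole sketch. Running time and lower bounds follow. The longer proofs are in Appendix A.

Write $X\preceq a$ if $\|X\|_r\le Cr^Ca$ for all $r\ge1$. Markov's inequality, optimized over $r$, then gives $\mathbb P(|X|\ge\lambda a)\le C\exp(-\lambda^c)$. For values uniform on $[0,1]$, we identify $-\infty$ with 0 and $+\infty$ with 1.

### 4.1 Error Bound

**Theorem 1.** *Let $q\in[0,1]$, $q\le2\beta$ and $n\ge1/\beta$. On independent uniform values, the output $Y$ of Locate$(q,n)$ satisfies $Y-q\preceq\sqrt{\beta/n}$.*

*Proof.* Appendix A.1. □

**Theorem 2.** *On every stream, at most $N/M$ occurrences of any item lie outside its current run, which is empty for a nonresident item. Shared Stage receives $L\le4\gamma N+32\sqrt{\beta MN}$ insertions.*

*Proof.* Appendix A.2. □

**Theorem 3 (Main theorem).** *BracketSketch is comparison-based, uses $O(M)$ words, and does not need $N$ in advance. Let $e$ be a shuffled item with $f\ge9N/M$. For each $p\in[\alpha,\beta]$ and every $\lambda\ge1$,*
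$$\mathbb P(\mathrm{err}\ge\lambda\Delta)\le C\exp(-\lambda^c),\qquad \Delta=1+\sqrt{\frac{\beta N}{M}}+\frac{(\beta-\alpha)N}{M}.$$
*In particular, $\mathbb E\,\mathrm{err}=O(\Delta)$. If $\alpha\le\beta/2$, the condition on $f$ can be omitted.*

*Proof.* Appendix A.3. □

In the form used in [1], the quantile error is below $\varepsilon$ with probability $1-O_d\big((\Delta/(\varepsilon f))^d\big)$. One sketch satisfies this for every $d$.

For a preset level, take $\alpha=\beta=1-w$. Consider shuffled items of frequency at least $\theta N$, where $\varepsilon\theta N\ge C$. Quantile error $\varepsilon$ with probability 0.99 then costs
$$O\Big(\frac1\theta+\frac{1-w}{\varepsilon^2\theta^2N}\Big)\text{ words},$$
compared with $O(1/(\varepsilon\theta))$ for the baseline. On long streams, the dependence on $\varepsilon$ disappears.

**Corollary 1.** *There is a sketch of $O(M)$ words such that, for each shuffled item and each $p\in(0,1]$ given at query time,*
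$$\mathrm{err}\preceq1+p\log_2^2(2/p)\,N/M .$$

*Proof.* For $j\ge0$, give the band $[2^{-j-1},2^{-j}]$ a budget $M_j$. If $M_j\ge1$, run BracketSketch on it with parameter $\lfloor M_j\rfloor$. Theorem 3 gives $\mathrm{err}\preceq1+pN/M_j$ on this band. If $M_j<1$, answer $-\infty$, with error at most $pN\le pN/M_j$. Now take $M_j=M/(j+1)^2$, and note that $j+1\le\log_2(2/p)$. □

### 4.2 Time Complexity

**Theorem 4.** *After initialization, and with unit-cost arithmetic, the expected amortized insertion time is $O\big(1+(\gamma+\sqrt{\beta M/N})\log(2M)\big)$. For a preset level, this is $O(1)$ once $N\ge M\log^2(2M)$.*

*Proof.* Keep Filter Stage in a hash table. Its decrements are paid for by earlier increments. Bracket Stage takes constant time per arrival. A KLL compaction sorts $O(M)$ elements and discards half of them, so each forwarded value costs $O(\log(2M))$ amortized time. Apply Theorem 2. □

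### 4.3 Lower Bound

Call a sketch *$E$-accurate at $p$* if it has expected error at most $E$ for every item with $f\ge N/2$, on every length-$N$ stream whose items are all shuffled independently. The sketch may know $N$. We consider two models:

- A comparison-based sketch stores at most $M$ values and has unlimited other memory.
- An unrestricted sketch has $B$ bits of memory and free random bits. Its input values are integers in $[0,N^4]$.

**Theorem 5.** *Let $p\le1/2$ and $1\le E\le c\sqrt{pN}$. In the respective models, a sketch that is $E$-accurate at $p$ needs*
$$M=\Omega(pN/E^2),\qquad B=\Omega\big((pN/E^2)\log(2E)\big).$$

*Proof.* Appendix A.4. □

**Theorem 6.** *In the respective models, each of the following requirements forces $M=\Omega(W)$ and $B=\Omega(W\log N)$.*

*(a) For bands with disjoint interiors and widths $\gamma_j$, the sketch is $E_j$-accurate throughout band $j$, where $1\le E_j\le c\gamma_jN$. Here $W=\sum_j\gamma_jN/E_j$.*

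*(b) For one $p\le1/2$ and $1\le E\le cpN$, the sketch has expected error at most $E$ for items with $f\ge N/2$, in every arrival order. Here $W=N/E$.*

*Proof.* Appendix A.5. □

Part (b) shows that without an assumption on order, presetting a tail level gives no gain over the baseline in this range.

**Corollary 2.** *Let $\alpha\le1/2$, $M\ge18$ and $\beta N/M\ge C$. For the queries covered by Theorem 3, the best worst-case expected error of a comparison-based sketch with $O(M)$ words is $\Theta(\Delta)$. If also $\beta N/M\ge N^\eta$ for a fixed $\eta>0$, the same holds for unrestricted sketches with $O(M)$ words of $O(\log N)$ bits, with constants depending on $\eta$.*

*Proof.* Theorem 3 gives the upper bound, and it covers items with $f\ge N/2$ because $M\ge18$.

The level $p=\min\{\beta,1/2\}$ lies in the band and is at least $\beta/2$. For a small constant $c'$, Theorem 5 rules out error $E=c'\sqrt{\beta N/M}$. In the unrestricted case we use $E\ge(\beta N/M)^{1/4}\ge N^{\eta/4}$, which holds when $C$ is large. If $\gamma N/M\ge\sqrt{\beta N/M}$, Theorem 6(a) also rules out $E=c'\gamma N/M$. □

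## 5 CONCLUSION

For frequent shuffled items, and in the range of Corollary 2, the optimal expected rank error has two terms. The term $\sqrt{\beta N/M}$ comes from not knowing which items will become frequent. The term $(\beta-\alpha)N/M$ comes from not knowing which level will be requested. We have not determined the best dependence on the failure probability, or the exact bit complexity when $\beta N/M=N^{o(1)}$.

## A PROOFS IN SECTION 4

We use the following standard rules for $\preceq$.

- Bounds with uniform constants can be summed, by Minkowski's inequality. Bounds can also be multiplied and raised to fixed positive powers, by Hölder's inequality.
- If $X\preceq A$ conditionally on a $\sigma$-field that determines $A$, and $A\preceq a$, then $X\preceq a$.
- A sum of $u$ independent centered variables, each $\preceq a$, is $\preceq a\sqrt u$, by the Marcinkiewicz–Zygmund inequality.
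- A binomial variable $X$ satisfies $X-\mathbb EX\preceq1+\sqrt{\mathbb EX}$, by Bernstein's inequality.

### A.1 Proof of Theorem 1

The cases $q\in\{0,1\}$ are exact. If $n<6$, then $\sqrt{\beta/n}\ge1/5$ and the claim is trivial. Otherwise $s\ge n/12$. Put $\kappa=\beta n\ge1$.

*One walk.* An upward step on values $X_1,\dots,X_h$ replaces $Y$ by $\min\{1,Y+Z\}$, where
$$Z=\min_j\big((X_j-Y)\bmod1\big),$$
with $Z=1$ if $h=0$. Given the past, $Z$ is distributed as the minimum of $h$ uniforms. Hence $\mathbb EZ=1/(h+1)$ and $\mathbb EZ^r\le r!/(h+1)^r$ for positive integers $r$. Downward steps are symmetric.

Condition on everything before a walk with $D\ge1$. The walk moves $Y$ by a sum $Z_1+\dots+Z_u$ of independent copies of $Z$, and then clips it to $[0,1]$. Since $s/(h+1)\le D/u\le2\sqrt D$,
$$s\sum_j(Z_j-\mathbb EZ_j)\preceq\sqrt{uD}\le D^{3/4}.$$
Put $x=us/D$. We have $x\ge u$ because $D\le s$, so
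$$0\le D-\frac{us}{h+1}=D\Big(1-\frac{x}{\lceil x\rceil}\Big)\le\frac Du\le2\sqrt D .$$
Thus $\Xi=|s\sum_jZ_j-D|$ satisfies $\Xi\preceq1+D^{3/4}$ conditionally. This also holds when $D<1$, with an empty sum.

*One round.* Let $\Gamma$ and $\Gamma'$ be the values of $s|Y-q|$ before and after a round, and let $Y$ be the starting point. Clipping cannot increase the distance to $q$, so
$$\Gamma'\le|R-sY|+\Xi,\qquad D\le\Gamma+|R-sY| .$$
Suppose $\Gamma\preceq\kappa^\tau$ with $1/2\le\tau\le1$. Then $sY\le sq+\Gamma\preceq\kappa$. Since $R$ is conditionally binomial, $R-sY\preceq\sqrt\kappa$. Therefore $D\preceq\kappa^\tau$ and
$$\Gamma'\preceq\kappa^{\max\{1/2,\,3\tau/4\}} .$$
Initially $\Gamma=sq\le\kappa$. The exponents after the three rounds are $3/4$, $9/16$ and $1/2$. Dividing by $s$ finishes the proof. □

### A.2 Proof of Theorem 2

Each decrement round lowers the sum of the counters by $M$, so there are at most $N/M$ rounds. Consider an item's number of occurrences minus its counter, where a nonresident item has counter 0. This difference grows by at most one in each decrement round and is otherwise unchanged. Evaluate it just before the item's current admission, or at time $N$ if the item is not resident. This proves the first claim.

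Next, let epoch $i$ of some run be declared active at time $t_i$. Then $2^i\mu_i\ge G(t_i)\mu(t_i)\ge1$, so $Q_i\le2^i(\gamma+4\mu_i)$.

Charge this quota equally to the run's occurrences numbered in $(2^{i-2},2^{i-1}]$. There are at least $2^{i-2}$ of them, they arrive no later than $t_i$, and no occurrence is charged twice. Since $\mu$ is nonincreasing and $\mu(t)\le\sqrt{\beta M/t}$,
$$L\le4\sum_{t=1}^N\big(\gamma+4\mu(t)\big)\le4\gamma N+32\sqrt{\beta MN}.\qquad\square$$

### A.3 Proof of Theorem 3

We will need to count samples below a point that depends on those samples.

**Lemma 1.** *Let $n\ge1/\beta$, $q\in[0,1]$ and $q\le2\beta$. Let $F(y)$ count the values at most $y$ among $n'\le n$ independent uniforms. If $Y-q\preceq\sqrt{\beta/n}$, then $F(Y)-n'q\preceq\sqrt{\beta n}$, however $Y$ depends on the samples.*

*Proof.* Put $\sigma=\sqrt{\beta/n}$, so $n\sigma=\sqrt{\beta n}\ge1$. The binomial rule gives $F(q)-n'q\preceq n\sigma$.

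For an integer $k\ge1$, the number $C_k$ of samples within $k\sigma$ of $q$ satisfies $C_k\preceq kn\sigma$. Hence $T=\sum_kk^{-3}C_k\preceq n\sigma$. Taking $k=1+\lfloor|Y-q|/\sigma\rfloor\preceq1$ gives $|F(Y)-F(q)|\le k^3T\preceq n\sigma$. □

The space bound is immediate from Section 3.3. Put $g=G(N)$, and note that $1\le\sqrt{\beta g}\le\Delta$.

**Step 1: Short runs.** If Algorithm 3 stops at line 1, Theorem 2 gives $f<9g$. The error is then $pf\le9\beta g$. If $f\ge9N/M$, this forces $g=1/\beta$, so the error is at most 9. If $\alpha\le\beta/2$, then $9\beta g\le9+18\gamma N/M\le18\Delta$ for any $f$.

From now on, the run has length $n\ge8g$, so $f\le n+g\le2n$. Since $n<2^{m+2}$, we have $2^{m-1}>g$. Hence epoch $m$ is complete and active, and $2^m\ge f/8$.

**Step 2: Uniform values.** The runs, epochs, margins and quotas depend only on the item sequence. The values of $e$ are compared only with each other. We may therefore replace them by independent uniforms in the same relative order.

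Let $F(y)$ count all values of $e$ that are at most $y$. Below, $i$ ranges over the active epochs of the current run that have begun. Epoch $i$ has $n_i\le2^i\le f$ values and counting function $F_i$, and $\mathrm{total}=\sum_in_i$.

Let $k=\lceil pf\rceil$, and let $y_0$ be the $k$-th smallest value, with $y_0=0$ if $k=0$. For $x>0$, the event $y_0>p+x$ implies $F(p+x)<pf$, and the event $y_0<p-x$ implies $F(p-x)\ge pf$. Take $x=\lambda\sqrt{\beta/f}$ with $\lambda\ge1$. As $\beta f\ge1$, Bernstein's inequality bounds each probability by $\exp(-\lambda/5)$. Thus
$$y_0-p\preceq\sqrt{\beta/f}.\tag{1}$$

Every inactive epoch $j$ has $2^j<2g$. Including the occurrences before the run, at most $5g\le f$ values therefore lie outside active epochs. Apply Lemma 1 to these values with parameter $5g$, and use $|F(y_0)-pf|\le1$. This gives
$$\sum_iF_i(y_0)-p\cdot\mathrm{total}\preceq\sqrt{\beta g}.\tag{2}$$

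**Step 3: Losses from brackets and quotas.** Let $V_i=(F_i(b_i)-F_i(a_i)-Q_i)^+$ be the number of values refused by the quota. Define the loss of epoch $i$ as
$$\Lambda_i=V_i+\big(F_i(y_0)-F_i(b_i)\big)^++\big(F_i(a_i)-F_i(y_0)\big)^+ .$$
Put $\sigma_i=\sqrt{\beta/2^i}$ and
$$\xi_i=\sum_{(Y,q)}\left(\frac{|Y-q|}{\sigma_i}+\frac{|F_i(Y)-n_iq|}{2^i\sigma_i}\right),$$
where the sum is over the three pairs $(y_0,p)$, $(a_i,\alpha_i)$ and $(b_i,\beta_i)$.

All three targets are at most $2\beta$, and $2^{i-1}\ge1/\beta$. Sorting the two outputs of Locate does not increase their maximum error. So Theorem 1, (1) and Lemma 1 give $\xi_i\preceq1$, uniformly in $i$.

We claim that each term of $\Lambda_i$ is at most $2^i\sigma_i\xi_i$, and vanishes unless $\sigma_i\xi_i>\mu_i$.

- For the first term, $n_i(\beta_i-\alpha_i)\le2^i(\gamma+2\mu_i)$ gives $V_i\le2^i(\sigma_i\xi_i-\mu_i)^+$.
- For the second term, the size bound follows from $p\le\beta_i$. If the term is positive, then $y_0>b_i$. This excludes $\beta_i=1$, since then $b_i=1$. So $\beta_i-p\ge\mu_i$, and $|y_0-p|+|b_i-\beta_i|>\mu_i$.
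- The third term is symmetric to the second.

Put $r_i=\sqrt{2^i/g}$. Then $2^i\sigma_i=r_i\sqrt{\beta g}$. Also $\mu_i/\sigma_i\ge r_i$, because $\mu_i\ge\sqrt{\beta/g}$. Hence
$$\Lambda_i\le3\sqrt{\beta g}\;r_i\xi_i\,\mathbf 1[\xi_i>r_i]\le3\sqrt{\beta g}\,\min\{r_i\xi_i,\ \xi_i^3/r_i\}\preceq\sqrt{\beta g}\,\min\{r_i,1/r_i\}.$$
The last factor sums to $O(1)$ over $i$. Together with (2), this yields
$$\Psi:=\Big|\sum_iF_i(y_0)-p\cdot\mathrm{total}\Big|+\sum_i\Lambda_i\preceq\Delta .\tag{3}$$

**Step 4: Shared Stage.** Let $H(y)$ be $\mathrm{low}$ plus the exact number of forwarded values of this run that are at most $y$. Without quotas, epoch $i$ would contribute $F_i$ evaluated at $y$ clipped to $[a_i,b_i]$. Therefore
$$\sum_i\big(F_i(\min\{y,b_i\})-V_i\big)\le H(y)\le\sum_iF_i(\max\{y,a_i\}).\tag{4}$$
The difference $\hat H(y)-H(y)$ is a difference of two KLL rank errors. Condition on the stream and the tags, which determine all forwarded pairs. For any $y$ that they determine, Fact 1 and Theorem 2 give
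$$\hat H(y)-H(y)\preceq\Delta.\tag{5}$$

**Step 5: The answer.** Let $K=\lceil\lambda\Delta\rceil$, and let $y^\pm$ be the values of ranks $k\pm K$. We show that the answer $\hat y$ satisfies $k-K\le F(\hat y)\le k+K$ with the required probability. If one of these ranks is outside $[1,f]$, the corresponding inequality is automatic and we omit that side.

The arrival positions of any $K$ specified ranks form a uniformly random subset of the $f$ occurrences. The number of them in epoch $m$ is hypergeometric with mean at least $K/8$. So, except with probability $2\exp(-K/64)$,
$$F_m(y^+)-F_m(y_0)\ge K/16,\qquad F_m(y_0)-F_m(y^-)\ge K/16 .\tag{6}$$
By (3) and (5), except with probability $C\exp(-\lambda^c)$, we also have $\Psi<K/32$ and $|\hat H(y^\pm)-H(y^\pm)|<K/32$. Assume all these events. Since $\Lambda_m\le\Psi$, (6) implies $a_m<y^+$ and $b_m>y^-$.

If $b_m\le y^+$, then $\hat y\le y^+$ by clipping. Otherwise, (4) and (6) give
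$$H(y^+)\ge\sum_iF_i(y_0)-\sum_i\Lambda_i+K/16\ge p\cdot\mathrm{total}-\Psi+K/16 .$$
Then $\hat H(y^+)>p\cdot\mathrm{total}$, so $z\le y^+$ and $\hat y\le\max\{a_m,z\}\le y^+$.

If $a_m\ge y^-$, then $\hat y\ge y^-$ by clipping. Otherwise,
$$H(y^-)\le\sum_iF_i(y_0)+\sum_i\Lambda_i-K/16\le p\cdot\mathrm{total}+\Psi-K/16 .$$
Then $\hat H(y^-)<p\cdot\mathrm{total}$, so $z>y^-$ and $\hat y\ge\min\{z,b_m\}\ge y^-$.

Thus $\mathrm{err}\le K+1\le3\lambda\Delta$. Since $K\ge\lambda$, rescaling $\lambda$ completes the proof. □

### A.4 Proof of Theorem 5

**The stream.** Let $A$ be a large constant, and set
$$h=\lceil1/p\rceil,\quad n=\lceil AE^2\rceil,\quad \ell=nh,\quad K=\lfloor N/(2\ell)\rfloor .$$
Then $n\le p\ell\le3n/2$. If $c$ is small in terms of $A$, then $K\ge A$ and $K=\Theta(pN/E^2)$.

The stream begins with a prefix of $n$ rounds. Each round contains $h$ occurrences of each of the items $1,\dots,K$. All remaining arrivals belong to one uniformly random item $J$, whose frequency is $f\ge N/2\ge A\ell$.

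An occurrence of item $j$ has value $j+U$, with a fresh uniform $U\in[0,1)$. An unrestricted sketch receives $\lfloor N^3(j+U)\rfloor$ instead. These streams are mixtures of independently shuffled streams, so the accuracy guarantee applies.

Let $T_j$ be the number of prefix samples of item $j$ with $U\le p$, minus $p\ell$. Then $n/2\le\mathbb ET_j^2\le3n/2$ and $\mathbb ET_j^4=O(n^2)$.

**The memory predicts $T_J$.** Express the answer to $(J,p)$ as a point $y$ on the scale of $U$. Let $F=F'+F''$ be the counting function of the samples of $J$, split into prefix and suffix. The largest number of samples rounded to one integer has expectation at most 2. So in both models,
$$\mathbb E|F(y)-pf|\le E+2\le3\sqrt{n/A}.\tag{7}$$
Define $\hat T=p(f-\ell)-F''(y)$. Then
$$T_J-\hat T=\big(F(y)-pf\big)+\big(F'(p)-F'(y)\big).\tag{8}$$

For $A\ge9$, (7) gives $\mathbb E|F(y)-F(p)|\le2\sqrt{pf}$. Put $R=A^{1/4}\sqrt{pf}$. Except with probability $2A^{-1/4}$, all samples between $p$ and $y$ are among the $\lfloor R\rfloor$ nearest to $p$ on either side. By exchangeability, the expected number of prefix samples among these is at most $2R\ell/f\le3A^{-1/4}\sqrt n$.

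By (7) and (8), $(T_J-\hat T)/\sqrt n$ therefore tends to 0 in probability as $A\to\infty$, uniformly in the other parameters.

Let $\phi$ clip to $[-b\sqrt n,b\sqrt n]$. The fourth-moment bound gives $\|T_J-\phi(T_J)\|_2=O(\sqrt n/b)$. Also $|\phi(T_J)-\phi(\hat T)|\le\min\{2b\sqrt n,|T_J-\hat T|\}$. Choosing first $b$ and then $A$ large, we get $\mathbb E(T_J-\phi(\hat T))^2\le n/100$.

Let $S$ consist of the memory after the prefix and all of the sketch's random bits. The estimator uses only $S$, $J$ and the suffix. The last two are independent of $S$ and the prefix. Hence
$$\frac1K\sum_{j=1}^K\mathbb E\,\mathrm{Var}(T_j\mid S)\le\frac n{100}.\tag{9}$$

**Comparison-based sketches.** Reveal the random bits and the relative order of the prefix. These determine which arrivals are stored. Also reveal all prefix values of every item that has a stored value. This information determines $S$.

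Different items occupy disjoint ranges, so their sorted samples are independent of each other and of the relative order. For at least $K-M$ items, the conditional variance of $T_j$ is thus still at least $n/2$. Now (9) gives $(1-M/K)/2\le1/100$, so $M=\Omega(K)$.

**Unrestricted sketches.** Fix the random bits so that (9) still holds, and let $S_t$ be the memory after round $t$. Call $j$ *good* if $\mathbb E\,\mathrm{Var}(T_j\mid S_n)\le n/50$. At least $K/2$ items are good.

Put $\nu=1-2^{-1/h}\le p$. Let $\chi_{t,j}=-1$ if all $h$ samples of item $j$ in round $t$ exceed $\nu$, and let $\chi_{t,j}=1$ otherwise. These are independent uniform signs. The covariance of $\chi_{t,j}$ with the number of those samples that are at most $p$ is
$$hp-h\frac{p-\nu}{1-\nu}=h(2^{1/h}-1)(1-p)\ge\frac{\ln2}{2}>\frac13 .$$
So $\Sigma_j=\sum_t\chi_{t,j}$ satisfies $\mathbb E[\Sigma_jT_j]\ge n/3$.

For a good $j$, put $\bar T_j=\mathbb E[T_j\mid S_n]$. Two applications of Cauchy–Schwarz give
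$$\mathbb E[\Sigma_j\bar T_j]\ge\frac n3-\frac n{\sqrt{50}}>\frac n6,\qquad \mathbb E\big[\mathbb E[\Sigma_j\mid S_n]^2\big]>\frac{(n/6)^2}{3n/2}=\frac n{54}.$$

The states $S_t$ form a one-pass algorithm on $\chi_{1,j},\dots,\chi_{n,j}$: on reading a sign, it privately samples the whole round conditioned on that sign. Since $n\ge A$ is large, Fact 2 gives
$$\sum_{t\le u}I(S_u;\chi_{t,j}\mid S_{t-1})\ge\delta n\log n\quad\text{for every good }j.$$

The signs of round $t$ are independent of each other and of $S_{t-1}$. With the Markov property, this gives
$$\sum_jI(S_u;\chi_{t,j}\mid S_{t-1})\le I(S_u;\chi_{t,1},\dots,\chi_{t,K}\mid S_{t-1})\le\mathsf H(S_u\mid S_{t-1})-\mathsf H(S_u\mid S_t),$$
where $\mathsf H$ is entropy. For each $u$, the sum over $t\le u$ telescopes to at most $B$. Hence $nB\ge(K/2)\delta n\log n$, and $B=\Omega(K\log(2E))$. □

### A.5 Proof of Theorem 6

In each part we construct $K=\Omega(W)$ independent values, each uniform on its own set of $N$ integers. Each value will be recoverable from the memory with probability at least $2/3$.

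**(a)** Use one item, and build its sorted list of $N$ values. For band $j$, put $\ell_j=\lceil8E_j\rceil$. Inside its range of ranks, choose $\lfloor(\gamma_jN-1)/\ell_j\rfloor$ disjoint blocks $(i,i+\ell_j]$ with integer endpoints.

All positions of such a block receive one common value $z$, uniform on $\{iN+1,\dots,iN+N\}$. An uncovered position $i+1$ receives $iN+1$. Shuffle the list.

At level $p=(i+\ell_j/2)/N$, every answer other than $z$ has error at least $4E_j$. By Markov's inequality, the answer is $z$ with probability at least $3/4$.

**(b)** Put $\ell=\lceil8E\rceil$ and $K=\lfloor N/(2\ell)\rfloor$. For each $j\le K$, insert $\ell$ copies of $(j,z_j)$, where $z_j$ is uniform on $\{jN+1,\dots,jN+N\}$. Consider the memory at this point.

To recover $z_j$, give all remaining arrivals to item $j$, so that $f\ge N/2$. Let $\lfloor pf-\ell/2\rfloor$ of the new values be 0, and let the others be $N^4$. This is possible because $E\le cpN$ and $p\le1/2$. Every answer other than $z_j$ has error at least $\ell/2-1\ge3E$. So the answer is $z_j$ with probability at least $2/3$.

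In both parts, a comparison-based sketch must hold at least $2K/3$ of these distinct values in expectation. For an unrestricted sketch, condition on its random bits. Independence and Fano's inequality then give $B\ge K(\tfrac23\log_2N-1)$. □
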